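# The Gated Excess: Routing Gain in LLM Advisor Pools When Redundancy Helps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pools of LLM advisors are often judged against independent advisors of the same accuracies. Sun and Yang showed that shared difficulty pushes a pool's oracle below this baseline. We ask whether it also lowers the gain a router can achieve, when every accuracy and every ROC curve of the gate is held fixed. For gates that score answers with independent noise, it always does if the router picks the highest score. For the optimal router, the baseline bounds all shared-difficulty pools exactly when every favourable score is conclusive. Any other gate has a three-advisor counterexample. One difficulty axis can raise routed accuracy from $a$ towards $a+a\log(1/a)$ and no further, so redundancy is worth up to $1/e$. For a fixed noisy gate, we determine the order of the best log-error for every number $N$ of advisors and $d$ of axes. It has four regimes, and the error saturates at $\exp(-\Theta(\sqrt{N\log N}))$. Independent pools have constant error, while pools that are merely redundant can reach $\exp(-\Theta(N))$.

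## 1 Introduction

RouteGuard [1] separates two quantities. The oracle headroom is what a router would gain if it knew which answers were correct. The informativeness $\Phi$ is what the best router gains from the gate it actually has. Sun and Yang prove that shared difficulty lowers the first quantity relative to independent advisors, and every pool they measure shows this redundancy. Their comparison does not cover the second quantity. *With accuracies and gate quality held fixed, does redundancy lower $\Phi$?*

**Thesis: redundancy lowers the ceiling but improves the gate.** When advisors fail together, the score of one answer is evidence about the others. A perfect gate has no use for this evidence. For a noisy gate it can be worth far more than the lost headroom.

**Findings in brief.** Take three advisors of accuracy $3/4$, and a test that passes every correct answer and half of the wrong ones. Making two advisors succeed and fail together lowers the oracle accuracy from $63/64$ to $60/64$. It raises $\Phi$ from $27/256$ to $36/256$ (§4.1). We determine when this reversal can occur and how large it can be.

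**Proof status.** All statements are proved in full, in §3 or in the appendices. Appendix A states the three outside theorems we use. Theorem 3 determines the log-error up to constant factors, which we do not optimize.

### Contributions

1. **Argmax routers obey the baseline.** A router that picks the highest score has exactly the accuracy of an oracle on a random sub-pool. It cannot profit from shared difficulty (Proposition 1).

2. **Exact scope of the baseline.** Independence bounds $\Phi$ over all shared-difficulty pools if and only if no score has likelihood ratio in $(1,\infty)$ (Theorem 1).

3. **A sharp replacement.** With $d$ axes, baseline accuracy $a$ can rise to at most $a\sum_{k\le d}\log^k(1/a)/k!$. The bound is best possible (Theorem 2).

4. **The optimal error for all $N$ and $d$.** Matching bounds identify four regimes and a barrier at $\sqrt{N\log N}$ (Theorem 3). Pools that only pass the redundancy screen face no such barrier (Proposition 2).

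## 2 Related Work

### 2.1 Oracle ceilings and correlated advisors

The closest work is [1], which supplies $\Phi$, the excess over independence and the one-axis difficulty model. Its redundancy proposition is the perfect-gate case of our Theorem 1. Shihab et al. [2] place the gain from any signal between zero and the oracle gap, and show that oracle coverage is submodular. Iyengar [3] proves, for a perfect verifier and a Gaussian copula, that correlation reduces the benefit of mixing two generators. Turkmen et al. [4] derive an error floor for correlated majority votes. Stroebl et al. [5] show that false positives cap the accuracy of resampling, which is our independent baseline. To our knowledge, the optimal gain has not been optimized over the pool's dependence at a fixed noisy gate.

### 2.2 Decisions under dependence

That correlated alternatives let a decision maker borrow strength is well known in ranking and selection [6] and in multiple testing [7]. Our contribution is the extremal theory of this effect under monotone latent structure [8]. The correlation gap [9] compares dependent and independent inputs for a fixed submodular objective. Here the optimal router, and hence the objective, changes with the pool.

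### 2.3 Proof techniques

The random sub-pool is in the spirit of the live-edge representation of Kempe, Kleinberg and Tardos [10]. The curve $a+a\log(1/a)$ also appears in the prophet inequality of Hill and Kertz [11]. Taking maxima of independent copies is the device of Bollobás and Thomason [12]. We combine it with monotone coupling [14] and Talagrand's two-level concentration [15, 16].

## 3 A Theory of Redundancy under Noisy Gates

### 3.1 Formal setup and the sub-pool identity

**Definition 1 (Pool, twin, redundancy).** A *pool* is the law $\mu$ of a correctness vector $C\in\{0,1\}^N$, with accuracies $p_j=\mathbb E C_j$. Its *twin* $\mu^{\rm ind}$ is the product law with the same accuracies. For $S\subseteq[N]$ put
$$A_\star(S)=\mathbb E\max_{j\in S}C_j,\qquad \mathcal E(S)=A_\star(S)-\Big(1-\prod_{j\in S}(1-p_j)\Big).$$
The pool is *fully redundant* if $\mathcal E(S)\le0$ for every nonempty $S$.

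**Definition 2 (Verifier, gated excess).** A *verifier* is a pair of laws $(P_0,P_1)$ on a finite set of scores, each possible under at least one of the laws. Write $\ell=P_1/P_0\in[0,\infty]$ and $\Lambda=\max\ell$. Given $C$ and any latent variables, the gate draws independent scores $T_j\sim P_{C_j}$.

A router $R$ maps $T$ to $[N]$ and has accuracy $A_R(\mu)=\mathbb E C_{R(T)}$. Let $A=\max_RA_R$ and $\Phi=A-\max_jp_j$. The *gated excess* is
$$\mathcal E_T(\mu)=\Phi(\mu)-\Phi(\mu^{\rm ind})=A(\mu)-A(\mu^{\rm ind}).$$

Each pair $(T_j,C_j)$ has the same law in a pool and in its twin, so all ROC curves agree. For a perfect verifier, $\mathcal E_T$ is the excess $\mathcal E([N])$ of [1].

**Definition 3 (Shared difficulty).** A pool has *$d$ axes* if the $C_j$ are conditionally independent given a vector $D\in\mathbb R^d$ with independent coordinates, and each competence $q_j(x)=\mathbb P(C_j=1\mid D=x)$ is Borel and nonincreasing in every coordinate.

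These pools are fully redundant, by Harris's inequality. The model of [1] has $d=1$.

An *argmax router* selects $\arg\max_js_j(T_j)$, breaking ties by index. We require each $s_j$ to be stochastically at least as large under $P_1$ as under $P_0$. Every nondecreasing function of $\ell$ qualifies. In particular, the optimal router of an independent pool is an argmax router, with $s_j$ the posterior probability that advisor $j$ is correct.

**Proposition 1 (Sub-pool identity).** *For every verifier and argmax router $R$ there is a random nonempty set $W\subseteq[N]$, whose law does not depend on the pool, such that for every $\mu$*
$$\boxed{A_R(\mu)=\mathbb E_W\,A_\star(W).}$$
*Hence $A_R(\mu)-A_R(\mu^{\rm ind})=\mathbb E_W\,\mathcal E(W)$.*

*Proof.* Independently of $C$ and across $j$, draw $X_j^0\le X_j^1$ with the laws of $s_j$ under $P_0$ and $P_1$. Give advisor $j$ the value $X_j^{C_j}$, and compare values of different advisors using the tie-breaking rule. Let $j_0$ have the largest $X^0_j$. Let $W$ consist of $j_0$ and all $j$ for which $X_j^1$ beats $X_{j_0}^0$.

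A correct member of $W$ beats every wrong advisor, so if one exists the router is correct. Otherwise $j_0$ is wrong and beats every correct advisor. Thus the router is correct exactly when $W$ contains a correct advisor. ∎

**Corollary 1.** *On a fully redundant pool, no argmax router has accuracy above $A(\mu^{\rm ind})$. If also $N=2$, then $\mathcal E_T\le0$.*

*Proof.* The first claim is immediate. For $N=2$, the optimal router compares $\mu(1,0)\ell(T_1)$ with $\mu(0,1)\ell(T_2)$, or is constant if one of these masses vanishes. In both cases it is an argmax router. ∎

### 3.2 Scope: which gates obey the independence baseline

Call a score *favourable* if $\ell>1$ and *conclusive* if $\ell=\infty$.

**Theorem 1 (Scope of the baseline).** *For any verifier, the following are equivalent.*

- *(a) Every favourable score is conclusive.*
- *(b) $\mathcal E_T\le0$ for every shared-difficulty pool, for all $N$ and $d$.*
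- *(c) $\mathcal E_T\le0$ for every one-axis pool of three advisors.*

*Sketch.* Under (a), each error event has a conditional probability that is a product of increasing functions of $D$. If (a) fails, the score of a third advisor profitably breaks a tie between two strong ones. See Appendix B.

A sound but incomplete proof checker satisfies (a). An informative pass/fail test with any false positives does not.

### 3.3 The corrected ceiling

Let $V$ be a product of $d$ independent uniform variables on $[0,1]$, and set
$$\Psi_d(a)=\mathbb E\min\{1,a/V\}=a\sum_{k=0}^d\frac{\log^k(1/a)}{k!}.$$
Both expressions equal the probability that a product of $d+1$ independent uniforms is at most $a$. When $\Lambda<\infty$, also set
$$\psi(q)=\frac{\Lambda q}{1-q+\Lambda q}.$$
This is the largest posterior that one score can produce from the prior $q$. Independent advisors of accuracy $p$ therefore have $A\le\psi(p)$, with equality in the limit $N\to\infty$.

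Let $\varepsilon^\star(N,d)$ be the infimum of $1-A(\mu)$ over $d$-axis pools of $N$ advisors, each of accuracy $p$.

**Theorem 2 (Sharp ceiling).**

- *(a) For every verifier and $d$-axis pool, $A(\mu)\le\Psi_d(A(\mu^{\rm ind}))$. This holds even if the router is also shown $D$.*
- *(b) If $0<p<1$ and $1<\Lambda<\infty$, then*
$$\lim_{N\to\infty}\big(1-\varepsilon^\star(N,d)\big)=\mathbb E\,\psi(\min\{1,p/V\}).$$
*For $d=1$ and $a=\psi(p)$, the limit is $p+(1-p)\,a\log(1/a)/(1-a)$.*
- *(c) Every point $(a,\Psi_d(a))$ with $0<a<1$ is a limit of attainable pairs $(A(\mu^{\rm ind}),A(\mu))$. In particular, the supremum of $\mathcal E_T$ over verifiers and one-axis pools is $1/e$.*

*Sketch.* With uniform axes, monotonicity gives $q_j(D)\le p_j/V$. Proposition 1 transfers this inequality from advisors to routers. For sharpness, some advisors serve as probes whose scores reveal $D$, and the others specialize. See Appendix C.

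### 3.4 The optimal error and the $\sqrt{N\log N}$ barrier

Theorem 2 lets $N$ grow first. In a finite pool, each extra axis gives another chance that some advisor finds the instance easy, but leaves fewer scores for measuring each axis. Our main result resolves this trade-off.

**Theorem 3 (Optimal error).** *Fix $0<p<1$ and a verifier with $1<\Lambda<\infty$. For $N\ge2$ and $d\ge1$ put*
$$\bar d=\min\{d,\sqrt{N\log N}\},\qquad L=\min\Big\{\bar d,\ \log N,\ \frac{N\log N}{\bar d^{\,2}}\Big\}.$$
*Then, with constants depending only on $p$ and the verifier,*
$$\boxed{\log\frac1{\varepsilon^\star(N,d)}\asymp\bar d\,\log(2+L).}$$

*Sketch.* Repeatedly make the instance harder so as to disable the router's current favourite. Each step costs a factor $O(N)$ in probability. Total competence can fall by at most $N$, so one of $n$ steps changes it by at most $N/n$. The router overlooks that step with probability at least $N^{-2}e^{-O(N/n)}$. Balancing $n\log N$ against $N/n$ gives the barrier. Appendix D proves the converse in every regime, and Appendix E constructs matching pools.

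**Proposition 2 (Redundancy alone imposes no such barrier).** *In the setting of Theorem 3, the least error of a fully redundant pool with all accuracies $p$ is $\exp(-\Theta(N))$.*

The proof is in Appendix F. Table 1 collects the rates.

**Table 1.** Order of the best $\log(1/\text{error})$ for large $N$. All rows have the same accuracies and ROC curves. The router is optimal except in the second row.

| Class of pools | Order |
|---|---|
| Independent | $1$ |
| Fully redundant, with an argmax router | $1$ |
| $d\le\log N$ axes | $d\log(2+d)$ |
| $\log N\le d\le\sqrt N$ | $d\log\log N$ |
| $\sqrt N\le d\le\sqrt{N\log N}$ | $d\log(2+N\log N/d^2)$ |
| $d\ge\sqrt{N\log N}$ | $\sqrt{N\log N}$ |
| Fully redundant | $N$ |

## 4 Worked cases: the baseline reversed

### 4.1 Three advisors

Take the accuracies and test of §1. In the twin, each answer fails the test with probability $1/8$, and a passing answer is wrong with probability $1/7$. The optimal error is $\frac1{512}+\frac{511}{512}\cdot\frac17=\frac{37}{256}$.

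Now let $C_2=C_3$, independent of $C_1$. This is a one-axis pool. The optimal router picks advisor 2 when answers 2 and 3 both pass, and advisor 1 otherwise. Its error is $\frac1{16}+\frac3{16}\cdot\frac14=\frac{28}{256}$.

### 4.2 A gain that exists only under redundancy

As an illustration, take $p=0.385$ and a symmetric binary verifier of AUC $0.605$. These are the primary's accuracy and AUC on Bank in [1]. A large independent pool reaches $48.9\%$. By Theorem 2(b), a large one-axis pool can reach $80.6\%$.

Add to both pools an independent primary of accuracy $\psi(\psi(p))\approx59.5\%$. Its posterior is always at least $\psi(p)$, so the twin now has $\Phi=0$. The redundant pool still offers a gain of $21$ percentage points. Only the redundant pool has any gain to certify.

### 4.3 Limitations

(i) *Gate noise.* We assume independent scoring errors that do not depend on difficulty. A gate that always gives identical answers identical scores, such as the partition support in [1], need not satisfy this.

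(ii) *Extremal pools.* The constructions show what shared difficulty permits. We make no claim that current LLM pools approach them.

(iii) *Known law.* As in the definition of $\Phi$, the router knows the pool's law. We do not study the cost of learning it.

## 5 Conclusion

The independence baseline remains valid for argmax routers and for gates whose favourable scores are conclusive. For optimal routers with any other gate, shared difficulty can raise the achievable gain. Theorems 2 and 3 give the limits of this effect. Open questions include the leading constant in the $\sqrt{N\log N}$ law and the effect of correlated scoring errors.

## Overview of the Technical Appendices

Appendix A fixes conventions and tools. Appendices B and C prove Theorems 1 and 2. Appendices D and E prove the two halves of Theorem 3. Appendix F proves Proposition 2.

## Appendix A. Notation and standing tools

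Logarithms are natural, and vectors are ordered coordinatewise. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$ and the verifier. By a monotone quantile transformation, we may give the axes any continuous laws. Besides standard tail bounds, we use three results.

**(H) Harris [13].** If $D$ has independent coordinates and $f,g$ are bounded and nondecreasing, then $\mathbb E[f(D)g(D)]\ge\mathbb Ef(D)\,\mathbb Eg(D)$. By induction, this extends to any number of nonnegative nondecreasing factors.

**(S) Strassen [14].** Let $\nu,\nu'$ be laws on $\mathbb R^d$ with $\int f\,d\nu\le\int f\,d\nu'$ for all bounded nondecreasing Borel $f$. Then some Markov kernel $K$ satisfies $\nu K=\nu'$ and $K(x,\{y:y\ge x\})=1$ for $\nu$-almost every $x$.

**(T) Talagrand [15], in Maurey's form [16].** Let $Y$ have independent coordinates of density $\frac12e^{-|y|}$, and let $B$ be Borel with $\mathbb P(Y\in B)>0$. For $u>0$, except with probability at most $e^{-u}/\mathbb P(Y\in B)$, one can write $Y=x+y+z$ with $x\in B$, $\|y\|_2\le6\sqrt u$ and $\|z\|_1\le9u$.

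## Appendix B. Proof of the scope theorem

**(a) implies (b).** Take an optimal router $R$ for $\mu$ that selects an advisor with a conclusive score whenever there is one. On those score vectors it never errs, under any pool. Every other score vector $t$ has $P_1(t_j)\le P_0(t_j)$ for all $j$, by (a). With $i=R(t)$, its contribution to the error is
$$\mathbb E\Big[(1-q_i(D))P_0(t_i)\prod_{j\ne i}\Big(q_j(D)P_1(t_j)+(1-q_j(D))P_0(t_j)\Big)\Big].$$
Each factor is nonnegative and nondecreasing in $D$. By (H), the expectation is at least the product of the factors' means. That product is the contribution of $t$ under the twin. Hence $A(\mu)\le A_R(\mu^{\rm ind})\le A(\mu^{\rm ind})$.

**(b) implies (c)** trivially.

**(c) implies (a).** Suppose (a) fails. Among scores with $0<\ell<\infty$, let $t_-$ and $t_+$ have the smallest and largest ratios, $\ell_-$ and $\ell_+>1$. Choose accuracies whose odds $o_j=p_j/(1-p_j)$ satisfy
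$$o_3=1,\qquad o_2\ge1,\qquad o_1\ell_-=o_2\ell_+.$$
Let $D$ be uniform on $\{-1,1\}$. Set $q_1=p_1$, and $q_j=p_j-\sqrt\gamma\,D$ for $j=2,3$, with $\gamma>0$ small enough that these are probabilities. Then $C_1$ is independent of $(C_2,C_3)$. Relative to the twin, the law of $(C_2,C_3)$ gains $\gamma$ at each of $00,11$ and loses $\gamma$ at each of $01,10$.

Define $R$ by the first applicable rule:

1. If some score is conclusive, select that advisor.
2. At $t^\circ=(t_-,t_+,t_+)$, select advisor 2.
3. If $\ell(t_1)>0$, select advisor 1.
4. Otherwise act optimally for the twin.

This router is optimal for the twin. Indeed, under rules 2 and 3 advisor 1 has posterior odds at least $o_1\ell_-=o_2\ell_+$, no other advisor exceeds this value, and advisors 1 and 2 tie at $t^\circ$.

Outside $t^\circ$, the router can err only when $C_1=0$. On $\{C_1=0\}$ the positive part of $\mu-\mu^{\rm ind}$ has mass $2\gamma(1-p_1)$. Passing from the twin to $\mu$ therefore adds at most that much error outside $t^\circ$. At $t^\circ$, the error falls by exactly
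$$\gamma\,\mathbb P(T_1=t_-)\,P_0(t_+)\big(P_1(t_+)-P_0(t_+)\big).$$
Consequently
$$\mathcal E_T/\gamma\ \ge\ p_1P_1(t_-)P_0(t_+)\big(P_1(t_+)-P_0(t_+)\big)-2(1-p_1).$$
As $o_2\to\infty$ we have $p_1\to1$, and the right side becomes positive. ∎

## Appendix C. Proof of the corrected ceiling

Take the axes uniform on $[0,1]$ and write $v(x)=\prod_ix_i$. Since $q_j\ge q_j(x)$ on the box $[0,x]$,
$$p_j\ge v(x)\,q_j(x).\tag{1}$$

**Part (a).** Given $D=x$, the pool is independent with accuracies $q_j(x)$. Let $F(x)$ be its optimal accuracy. Let $W$ be the random set that Proposition 1 assigns to its optimal argmax router. Running that router on the twin and using (1) gives
$$A(\mu^{\rm ind})\ge\mathbb E_W\Big[1-\prod_{j\in W}\big(1-v(x)q_j(x)\big)\Big]\ge v(x)\,\mathbb E_W\Big[1-\prod_{j\in W}\big(1-q_j(x)\big)\Big]=v(x)F(x).$$
For the second inequality, retain each success independently with probability $v(x)$. If there is any success, the first one survives with that probability.

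A router shown $D$ thus has accuracy at most
$$\mathbb EF(D)\le\mathbb E\min\{1,A(\mu^{\rm ind})/V\}=\Psi_d(A(\mu^{\rm ind})).$$

**Part (b).** Given $D$ and $T$, advisor $j$ is correct with probability at most $\psi(q_j(D))$. Together with (1), this proves the upper bound for every $N$.

For the lower bound, fix $n$ and define finitely many types of advisor, all of accuracy $p$.

- For each axis $i$, a *probe* has competence $p+\min\{p,1-p\}(1-2x_i)$.
- For each $u\in\{1/n,\dots,1\}^d$, a *specialist* has competence $\min\{1,p/v(u)\}$ on $[0,u]$. Elsewhere its competence is $0$ if $v(u)\ge p$, and $(p-v(u))/(1-v(u))$ otherwise.

Divide the $N$ advisors as evenly as possible among the types. Since $P_0\ne P_1$, the score frequencies of the probes estimate $D$ consistently as $N\to\infty$. The router therefore identifies the upper corner $u(D)$ of the grid cell containing $D$ with probability tending to one.

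It then picks the first specialist of that type whose score has ratio $\Lambda$. For the true cell, such a specialist exists with probability tending to one, and given $D$ it is correct with probability $\psi(\min\{1,p/v(u(D))\})$. Let $N\to\infty$ and then $n\to\infty$, using bounded convergence.

For $d=1$, the limit equals
$$p+\int_p^1\frac{\Lambda p}{x-p+\Lambda p}\,dx=p+\Lambda p\log(1/a),\qquad\text{where }\ \Lambda p=\frac{a(1-p)}{1-a}.$$

**Part (c).** In (b), take $p=a$ and let $\Lambda\downarrow1$. Finally, $\max_a\,a\log(1/a)=1/e$. ∎

## Appendix D. The converse for the optimal error

Fix a $d$-axis pool with all accuracies $p$, and a router of error $\varepsilon$. Put $\tau=\log(1/\varepsilon)$. We use the following notation.

- $\nu$ is the law of $D$, and $Q_x$ is the law of $T$ given $D=x$.
- $\operatorname{err}(x)$ is the error given $D=x$, so $\varepsilon=\int\operatorname{err}\,d\nu$.
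- $J(x)$ is the router's most likely choice under $Q_x$, with ties broken by index.
- $B_j=\{x:q_j(x)\le p'\}$, where $p'=(1+p)/2$.

Each $B_j$ is an increasing set. By Markov's inequality, $\nu(B_j)\ge b:=1-p/p'>0$. For $y\in B_j$,
$$\mathbb P(C_j=0\mid D=y,T)\ge\beta:=1-\psi(p')>0.\tag{2}$$
Finally let $\chi=\sum_t(P_1(t)-P_0(t))^2/P_0(t)$, which is finite because $\Lambda<\infty$.

**Lemma 1 (An overlooked step).** *Suppose $x_0\le x_1\le\dots\le x_n$ and $x_i\in B_{J(x_{i-1})}$ for $1\le i\le n$. Then*
$$\max_{1\le i\le n}\operatorname{err}(x_i)\ge\beta N^{-2}e^{-\chi N/n}.$$

*Proof.* The total competence $\sum_jq_j$ lies in $[0,N]$ and is nonincreasing along the chain. Choose consecutive points $x\le y$ between which it falls by at most $N/n$.

Consider an advisor with $q=q_j(x)>q'=q_j(y)$. The chi-squared divergence between its two score laws is
$$\sum_t\frac{(q-q')^2(P_1(t)-P_0(t))^2}{q'P_1(t)+(1-q')P_0(t)}\le\frac{(q-q')^2}{1-q'}\,\chi\le(q-q')\chi.$$
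Advisors with $q=q'$ contribute zero. Since $Q_x$ and $Q_y$ are product laws, $\sum_tQ_x(t)^2/Q_y(t)\le e^{\chi N/n}$.

The event $E=\{R(T)=J(x)\}$ has $Q_x(E)\ge1/N$. Cauchy–Schwarz gives $Q_y(E)\ge N^{-2}e^{-\chi N/n}$. By (2), $\operatorname{err}(y)\ge\beta Q_y(E)$. ∎

**Step 1 (few axes).** The twin has accuracy at most $a=\psi(p)<1$. By Theorem 2(a),
$$\varepsilon\ge1-\Psi_d(a)\ge\frac{a\log^{d+1}(1/a)}{(d+1)!},$$
and hence
$$\tau\lesssim d\log(2+d).\tag{3}$$

**Step 2 (disabling every advisor).** Let $X$ be the coordinatewise maximum of $r$ independent copies of $D$. Its coordinates are independent, and its law is at most $r^d\nu$.

Take $r=\lceil\log(2N)/b\rceil$. Then $\mathbb P(X\notin B_j)\le(1-b)^r\le1/(2N)$, so $X$ lies in every $B_j$ with probability at least $1/2$. By (2), $\beta/2\le\mathbb E\operatorname{err}(X)\le r^d\varepsilon$. Hence
$$\tau\lesssim d\log(2+\log N).\tag{4}$$

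**Step 3 (the barrier).** By (H), $\nu(\cdot\mid B_j)$ stochastically dominates $\nu$. By (S), there is an upward kernel $K_j$ with $\nu K_j=\nu(\cdot\mid B_j)\le\nu/b$.

Draw $X_0\sim\nu$, and then $X_i\sim K_{J(X_{i-1})}(X_{i-1},\cdot)$. If the law of $X_{i-1}$ is at most $\alpha\nu$, then the law of $X_i$ is at most
$$\alpha\sum_j\nu K_j\le\alpha(N/b)\,\nu.$$
So $X_i$ has law at most $(N/b)^i\nu$, and the chain satisfies the hypotheses of Lemma 1 almost surely. Therefore
$$\beta N^{-2}e^{-\chi N/n}\le\sum_{i=1}^n\mathbb E\operatorname{err}(X_i)\le n(N/b)^n\varepsilon.$$
Taking $n=\lceil\sqrt{N/\log N}\rceil$ gives
$$\tau\lesssim\sqrt{N\log N}.\tag{5}$$

**Step 4 (the crossover).** Starting from a harder instance makes each step of the chain cheaper. Give the axes the two-sided exponential law of (T). Fix an integer $r\ge1$ and put
$$u=\log(1/b)+\frac{\log(2N)}r.$$
Let $Y^1,\dots,Y^r$ be independent copies of $D$, and set $X=\max_sY^s+(2,\dots,2)$.

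Suppose some copy has a decomposition $Y^s=x+y+z$ as in (T), with $x\in B_j$. Define $k^j\in\mathbb Z_{\ge0}^d$ by $k^j_i=\lfloor|y_i|\rfloor+\lfloor|z_i|\rfloor$. Then $X+k^j\ge x$, so
$$X+k^j\in B_j,\qquad\|k^j\|_1\le\|y\|_2^2+\|z\|_1\le45u.$$
The probability that no copy has such a decomposition is at most $(e^{-u}/b)^r=1/(2N)$. So with probability at least $1/2$, a suitable $k^j$ exists for every $j$.

On that event, put $x_0=X$ and $x_i=x_{i-1}+k^{J(x_{i-1})}$ for $1\le i\le n$. Lemma 1 applies to this chain. Each of its points has the form $X+k$, with $k\in\mathbb Z_{\ge0}^d$ and $\|k\|_1\le H:=45un$.

There are at most $2^{d+H}$ such vectors $k$. For each fixed $k$, the law of $X+k$ is at most $r^de^{2d+H}\nu$, because a shift by $w$ changes the density of $\nu$ by a factor of at most $e^{\|w\|_1}$. Summing over $k$ gives
$$\tfrac12\beta N^{-2}e^{-\chi N/n}\le2^{d+H}r^de^{2d+H}\varepsilon.$$
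Take $n=\lceil\sqrt{N/u}\rceil$. Since $1\lesssim u\lesssim\log N\lesssim\sqrt N$, we obtain
$$\tau\lesssim d\log(2r)+\sqrt{N+\frac{N\log N}r}.\tag{6}$$

**Step 5 (assembly).** If $d\ge\sqrt{N\log N}$, use (5). Otherwise $\bar d=d$. Use (3) if $L=d$, and (4) if $L=\log N$. In the remaining case $L=N\log N/d^2\le\log N$, so $N\le d^2$. Then (6) with $r=\lceil L\rceil$ gives $\tau\lesssim d\log(2+L)$. ∎

**Remark 1.** Step 3 uses independence of the axes only through (H). Taking $D=-C$ shows that (5) holds for every positively associated pool with accuracies $p$.

## Appendix E. Pools that attain the optimal error

Put $h=\min\{\bar d,\log N\}$. If $h$ is bounded by a constant, then so is $\bar d\log(2+L)$, and the bound $\varepsilon^\star\le1-p$ suffices. Assume therefore that $h$ is large. Then $N$ and $\bar d$ are large, and $1\le L\le h$. Set
$$k=\lfloor h/4\rfloor,\qquad\theta=\frac{\min\{1-p,\ 1/32\}}{\sqrt L}.$$
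Let $M$ be the largest multiple of $2k$ not exceeding $\bar d$, so that $M\ge\bar d/2$.

**The pool.** Use $M$ independent Bernoulli$(\theta)$ axes, and call axis $i$ *hard* if $D_i=1$. Split the axes into groups of size $2k$. There are three kinds of advisor.

- Each axis $i$ has $\lfloor N/(2M)\rfloor$ *probes*, of competence $(1-D_i)p/(1-\theta)$.
- Each $k$-subset of each group has one *specialist*. Its competence is $1$ if at most $\theta k/2$ of its axes are hard. Otherwise it is $(p-v)/(1-v)$, where $v=\mathbb P(\mathrm{Bin}(k,\theta)\le\theta k/2)$.
- All remaining advisors have constant competence $p$.

Since $\theta k\gtrsim\sqrt h$, the Chernoff bound gives $v\le e^{-\theta k/8}\le p$. The number of specialists is at most
$$M4^k\le N^{0.35}\sqrt{N\log N}\le N/2.$$
The pool is therefore well defined. Every competence is nonincreasing and has mean $p$.

**The router.** Fix a score with $P_1>P_0$. Label each axis easy or hard by thresholding the frequency of this score among its probes. By Hoeffding's inequality, given $D$, each label is wrong with probability at most $\zeta=e^{-cN/M}$, for a constant $c>0$. These errors are conditionally independent. Since $N/M\ge\sqrt{N/\log N}$, we have $\zeta\le\theta$.

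If at most $M/2$ axes are labelled hard, some group contains $k$ axes labelled easy. Select their specialist. Otherwise select any advisor.

**The error.** The selected specialist is surely correct unless more than $\theta k/2$ of its axes are mislabelled. Unconditionally, the axes are labelled hard independently, each with probability at most $2\theta$. Union bounds over subsets give
$$\varepsilon\le2^M(2\theta)^{M/2}+M4^k\zeta^{\theta k/2}.\tag{7}$$
The first term is at most $(16L)^{-\bar d/8}$. For a constant $c'>0$, the second is at most $Ne^{-c'Z}$, where
$$Z=\frac{hN}{\bar d\sqrt L}.$$

We have $hN\ge L\bar d^{\,2}$. If $h=\log N$, this follows from the definition of $L$. If $h=\bar d$, it follows from $L\bar d\le\log^2N\le N$. Hence
$$Z\ge\bar d\sqrt L\gtrsim\bar d\log(2+L).$$
Also $Z\ge N/\bar d\ge\sqrt{N/\log N}$, which absorbs the prefactor $N$. So (7) yields $\log(1/\varepsilon)\gtrsim\bar d\log(2+L)$, completing the proof of Theorem 3. ∎

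## Appendix F. Fully redundant pools with exponentially small error

In a fully redundant pool, all advisors fail with probability at least $z=(1-p)^N$. This bounds the error from below. For the upper bound, let $N$ be large and index the advisors by $\mathbb Z_N$.

**A set with distant shifts.** Choose a uniformly random subset $U$ of $\mathbb Z_N\setminus\{0\}$. For $s\ne0$, the size of $U\triangle(U+s)$ has mean $N/2$, and changing one membership alters it by at most $2$. By the bounded-differences inequality, it is below $N/4$ with probability at most $e^{-N/32}$. We may therefore fix $U$ with $|U\triangle(U+s)|\ge N/4$ for all $s\neq0$.

**The pool.** Put $m=(1+p|U|/4)/N\le p$ and $\omega=(1-p-z)/(1-m)\le1$. There are three kinds of instance.

- With probability $z$, all advisors are wrong.
- With probability $\omega$, the instance receives a uniform *mark* $j\in\mathbb Z_N$. Advisor $j$ is correct. Members of $U+j$ are correct independently with probability $p/4$, and all others are wrong.
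- With the remaining probability $p-\omega m\ge0$, all advisors are correct.

Each advisor fails with probability $z+\omega(1-m)=1-p$.

**Full redundancy.** We must show that any $s$ advisors all fail with probability at least $(1-p)^s$. This is clear for $s=1$ and $s=N$. For $2\le s\le N-1$, the probability is at least
$$\omega(1-s/N)(1-p/4)^s\ge\omega\lambda^s,\qquad\lambda=(1-p/4)\,N^{-1/(N-1)}.$$
Here we used concavity of $\log(1-s/N)$ on $[0,N-1]$. Now $\omega\ge1-p-z$ and $(1-p/4)^2>1-p$. So for large $N$ we have $\lambda\ge1-p$ and $\omega\lambda^2\ge(1-p)^2$. Hence $\omega\lambda^s\ge(1-p)^s$.

**The router.** Select the maximum-likelihood mark. Given the mark, the scores are independent. For two distinct marks, at least $N/4-2$ scores have law $P_0$ under one mark and $\frac p4P_1+(1-\frac p4)P_0$ under the other. Let $\kappa<1$ be the Bhattacharyya coefficient of these two laws. A given false mark is at least as likely as the true one with probability at most $\kappa^{N/4-2}$.

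The router cannot err when all advisors are correct. Its total error is therefore at most $z+N\kappa^{N/4-2}=e^{-\Omega(N)}$. ∎
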